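# Multiplier functions for strict local minima of higher order

Claude

*Autonomous unpublished manuscript*

**Abstract** A known sufficient condition for a strict local minimizer of order $k$ asks, in each critical direction, for a multiplier whose Lagrangian has a positive lower Studniarski derivative of order $k$. For $k\ge3$ this condition is not necessary. We let the multiplier be a function of the point, with values in the dual cone, and determine how regular it can be if the condition is to become necessary. We consider finite dimensional programs with finitely many inequality and equality constraints and $C^\infty$ data. Bounded multipliers suffice under the Mangasarian–Fromovitz qualification. Under its strict form they can be taken Lipschitz for $k=3$ and Hölder with exponent $2/k$ for $k\ge4$. Under linear independence they can always be taken Lipschitz. If, in addition, strict complementarity fails at exactly one constraint, they can be taken polynomial for $k\le5$ and $C^{1,1}$ for $k\ge6$; if it fails at none, polynomials always suffice. Examples with polynomial data show that the bounded, Hölder, Lipschitz and $C^{1,1}$ statements are sharp. The $C^{1,1}$ result follows from an S-lemma for $C^{3,1}$ functions with one regular constraint.

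**Keywords** Strict minimizer of higher order · Studniarski derivative · Multiplier function · S-lemma

&nbsp;

A point $x_0$ of a set $G\subset\mathbb R^n$ is a strict local minimizer of order $k$ of $f$ on $G$, written $x_0\in\mathrm{Strl}(k,f,G)$, when for some $\alpha>0$

$$f(x)\ge f(x_0)+\alpha\|x-x_0\|^k\quad\text{for all }x\in G\text{ near }x_0 .$$

Studniarski (1986) characterized these points by directional derivatives of order $k$, and Ward (1994) obtained further characterizations.

For a constraint $g(x)\in-K$, Jiménez and Novo (2008, Theorem 3.5) gave a test based on the Lagrangian $L_\mu=f+\langle\mu,g\rangle$. It requires, for each nonzero critical direction $v$, a complementary multiplier $\mu$ in the dual cone with $\underline d^kL_\mu(x_0,v)>0$. For smooth nonlinear programs under the Mangasarian–Fromovitz qualification and $k=2$, the test is also necessary (Ben-Tal 1980). For $k\ge3$ it is not, even with linearly independent linear constraints (Example 3.6).

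The test remains sufficient if $\mu$ is a function of $x$. This raises the question studied here: how far from constant must the multiplier be for the test to recognize every strict minimizer of order $k$?

Multiplier functions have appeared in two other settings. The first is exact penalization. A nonsmooth exact penalty (Han and Mangasarian 1979) is a Lagrangian with a bounded, discontinuous multiplier, and the penalties of Fletcher (1973) and Glad and Polak (1979) are built from multiplier functions under linear independence.

The second is the theory of positivity certificates. Scheiderer (2005), Marshall (2006) and Nie (2014) obtain polynomial multipliers at nondegenerate minimizers of polynomial problems. The closest result to ours is due to Đinh and Phạm (2021), who obtain sums of squares of $C^{p-2}$ functions as multipliers for $C^p$ data. They assume linear independence, strict complementarity and the second order sufficient condition, so their minimizers are of order two. Without such assumptions, Acquistapace et al. (2002) give certificates for definable functions, but these carry a denominator. Smooth solvability of general systems of inequalities is studied by Fefferman et al. (2016) and, in one variable, by Jiang and Luli (2026).

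In this paper we answer the question for smooth nonlinear programs and every $k\ge2$, with no second order assumption. Table 1 lists a class of multiplier functions for which the test is necessary and sufficient. The constraint qualifications are recalled in Definition 1.3, and $m_0$ is the number of active inequalities with zero Lagrange multiplier.

**Table 1** Multiplier functions that characterize strict local minimizers of order $k$

| Qualification | $k=2$ | $k=3$ | $k=4,5$ | $k\ge6$ |
|---|---|---|---|---|
| MFCQ | constant | bounded | bounded | bounded |
| SMFCQ | constant | Lipschitz | $C^{0,2/k}$ | $C^{0,2/k}$ |
| LICQ, $m_0\ge2$ | constant | Lipschitz | Lipschitz | Lipschitz |
| LICQ, $m_0=1$ | constant | polynomial | polynomial | $C^{1,1}$ |
| LICQ, $m_0=0$ | constant | polynomial | polynomial | polynomial |

Every entry other than "constant" and "polynomial" is sharp in the sense of Theorem 3.2(ii). The first column is classical. The existence statements in the first, third and last rows are close to the known constructions above. To our knowledge, the remaining entries and the sharpness statements are new. The $C^{1,1}$ entry comes from Theorem 2.4, a counterpart for $C^{3,1}$ functions of the S-lemma for quadratic functions (see Pólik and Terlaky 2007).

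## 1 Notations and preliminaries

Norms are Euclidean, and $B(x,r)$ and $\bar B(x,r)$ are the open and closed balls. We write $a^\pm=\max\{\pm a,0\}$. A function is of class $C^{j,1}$ if its derivatives of order $j$ exist and are locally Lipschitz. The class $C^{0,\gamma}$ consists of the Hölder functions with exponent $\gamma$.

We study the problem

$$\operatorname{Min}f(x)\quad\text{subject to}\quad g(x)\in-K,\tag{1}$$

where $x\in\mathbb R^n$, $K=\mathbb R^m_+\times\{0\}\subset Y=\mathbb R^{m+l}$, and $f$ and $g$ are of class $C^\infty$ near a feasible point $x_0$. The feasible set is $G$. The positive and negative polars of a cone $D$ are $D^+$ and $D^-$, so $K^+=\mathbb R^m_+\times\mathbb R^l$.

Inactive inequalities receive the multiplier zero and are discarded. After translations we therefore assume

$$x_0=0,\qquad f(0)=0,\qquad g(0)=0 .$$

We put $A=\nabla g(0)$. The critical cone is $C=\{v: Av\in-K,\ \langle\nabla f(0),v\rangle\le0\}$.

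**Definition 1.1** (Studniarski 1986) The lower derivative of order $k$ of a function $\varphi$ at $0$ in the direction $v$ is

$$\underline d^k\varphi(0,v)=\liminf_{(t,u)\to(0^+,v)}\frac{\varphi(tu)-\varphi(0)}{t^k}.$$

If this derivative is positive for one order, it is positive for all higher orders. It is unchanged by a smooth change of coordinates fixing $0$, provided $v$ is transformed by the Jacobian. Strict minimality of order $k$ is also invariant under such changes.

**Definition 1.2** A *multiplier function* is a map $\mu$ from a neighborhood of $0$ in $\mathbb R^n$ into $K^+$. Its Lagrangian is

$$L_\mu(x)=f(x)+\langle\mu(x),g(x)\rangle .$$

(a) Condition $(L_k)$ *holds in a class* $\mathcal R$ if for every $v\in C\setminus\{0\}$ there is a multiplier function $\mu\in\mathcal R$ with $\underline d^kL_\mu(0,v)>0$.

(b) A multiplier function $\mu$ is *exact of order* $k$ if $0\in\mathrm{Strl}(k,L_\mu,\mathbb R^n)$.

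An exact multiplier function verifies $(L_k)$ in all directions at once.

**Definition 1.3** A Lagrange multiplier is a vector $\bar\mu\in K^+$ with $\nabla f(0)+A^T\bar\mu=0$.

(a) The Mangasarian–Fromovitz qualification (MFCQ) is $A\mathbb R^n+K=Y$.

(b) Its strict form (SMFCQ) is the existence of a Lagrange multiplier $\bar\mu$ with $A\mathbb R^n+K_0=Y$, where $K_0=K\cap\bar\mu^\perp$.

(c) The linear independence qualification (LICQ) is $A\mathbb R^n=Y$.

SMFCQ holds exactly when there is a unique Lagrange multiplier (Kyparisis 1985). At a local minimizer it follows from LICQ. Under SMFCQ, an index $i\le m$ is *degenerate* if $\bar\mu_i=0$, and $m_0$ is the number of degenerate indices. We then have

$$C=\{v:Av\in-K_0\},\qquad K_0^+=\{\eta:\eta_i\ge0\text{ for all degenerate }i\}.$$

In particular, $\bar\mu+\eta\in K^+$ for all small $\eta\in K_0^+$.

We use three published results.

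**Lemma 1.4**

(i) (Robinson 1976) *If $D$ is a closed convex cone with $A\mathbb R^n+D=Y$, there is $\kappa>0$ such that $\operatorname{dist}(x,g^{-1}(-D))\le\kappa\operatorname{dist}(g(x),-D)$ for $x$ near $0$.*

(ii) (Hörmander 1983, Theorem 1.4.10) *Let $\rho:\mathbb R^n\to[0,\infty)$ be Lipschitz with constant $1/2$, and let $\Omega=\{\rho>0\}$. There are points $x_j\in\Omega$ and a locally finite $C^\infty$ partition of unity $(\chi_j)$ on $\Omega$, with $\chi_j\ge0$ compactly supported in $B(x_j,\rho(x_j))$. Each point lies in at most $N$ of these balls, and $\|\nabla^i\chi_j\|\le N\rho(x_j)^{-i}$ for $i=1,2$, where $N$ depends only on $n$.*

(iii) (Fefferman and Phong 1978; see Guan 1997 for a full proof) *A nonnegative $C^{3,1}$ function with compact support in a Euclidean space is a finite sum of squares of $C^{1,1}$ functions.*

The next lemma is the usual exact penalty argument.

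**Lemma 1.5** *Let $D$ and $\kappa$ be as in Lemma 1.4(i), and let $r>0$ be small. Suppose that $\psi$ is Lipschitz with constant $\lambda$ on $\bar B(0,2r)$ and nonnegative on $g^{-1}(-D)\cap\bar B(0,2r)$. Then*

$$\max\{\psi(x)+\langle\eta,g(x)\rangle:\eta\in D^+,\ \|\eta\|\le\kappa\lambda\}\ge0\quad\forall x\in\bar B(0,r).$$

*Proof* Let $x'$ be a point of $g^{-1}(-D)$ nearest to $x$. Then $\|x'\|\le2r$, and the maximum equals

$$\psi(x)+\kappa\lambda\operatorname{dist}(g(x),-D)\ge\psi(x)+\lambda\|x-x'\|\ge\psi(x')\ge0.\qquad\square$$

The following estimate is the one behind the forward-backward envelope (see Themelis et al. 2018).

**Lemma 1.6** *Let $D\subset\mathbb R^n$ be a closed convex cone with metric projection $P_D$. Suppose that $0$ is a local minimizer of $F$ on $D$ and that $\nabla F$ is Lipschitz near $0$ with constant $M>0$. Put*

$$\pi(x)=P_D\big(x-\nabla F(x)/M\big),\qquad\omega(x)=M(x-\pi(x))-\nabla F(x).$$

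*Then $\pi(0)=0$. Near $0$, the maps $\pi$ and $\omega$ are Lipschitz, $\omega(x)\in D^-$, and*

$$F(x)+\langle\omega(x),x\rangle\ge F(\pi(x))+\tfrac M2\|x-\pi(x)\|^2.\tag{2}$$

*Proof* First order optimality gives $\pi(0)=0$, and $P_D$ is nonexpansive. By Moreau's decomposition, $\omega(x)$ lies in $D^-$ and is orthogonal to $\pi(x)$. Hence

$$\langle\omega(x),x\rangle=\langle\nabla F(x),\pi(x)-x\rangle+M\|x-\pi(x)\|^2 .$$

Inequality (2) follows from Taylor's estimate for $F(\pi(x))$. □

The last two lemmas are our main tool. They use an inf-convolution, as in Lasry and Lions (1986), to select a member of a family of functions and a ball on which that member stays nonnegative.

Let $W\subset\mathbb R^n$ be open and convex, and let $M>0$. An *$M$-family* on $W$ is a nonempty compact convex subset $\mathcal F$ of a finite dimensional space of functions on $W$, such that each $\phi\in\mathcal F$ has a gradient with Lipschitz constant $M$. Its *envelope* is $u=\max_{\phi\in\mathcal F}\phi$.

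**Lemma 1.7** *Let $\mathcal F$ be an $M$-family on $W$ with envelope $u$, and let $x\in W$. Suppose that $\xi\in W$ is a local minimizer of $u+\frac M2\|\cdot-x\|^2$, with value $e$, and that $u(\xi)\ge0$. Then there is $\phi\in\mathcal F$ such that*

$$e/5\le\phi\le4e,\qquad\|\nabla\phi\|\le4\sqrt{Me}\qquad\text{on }W\cap\bar B\big(x,\tfrac14\sqrt{e/M}\big).$$

*Proof* By the optimality condition for a maximum of smooth functions, $M(x-\xi)$ is a convex combination of the gradients at $\xi$ of members of $\mathcal F$ that attain $u(\xi)$. As $\mathcal F$ is convex, some $\phi\in\mathcal F$ satisfies $\phi(\xi)=u(\xi)$ and $\nabla\phi(\xi)=M(x-\xi)$. Therefore

$$\big|\phi(x)-u(\xi)-M\|x-\xi\|^2\big|\le\tfrac M2\|x-\xi\|^2 ,$$

which gives $e\le\phi(x)\le3e$. Also $\|\nabla\phi(x)\|\le2M\|x-\xi\|\le3\sqrt{Me}$.

On the stated ball, $\phi$ differs from $\phi(x)$ by at most $\frac34e+\frac1{32}e\le\frac45e$, and $\nabla\phi$ differs from $\nabla\phi(x)$ by at most $\frac14\sqrt{Me}$. □

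**Lemma 1.8** *Let $\mathcal F$ be an $M$-family on $\mathbb R^n$ with nonnegative envelope. Then there is a $C^{1,1}$ function $\nu\ge0$ on $\mathbb R^n$ such that $\nu(x)\in\{\phi(x):\phi\in\mathcal F\}$ for every $x$.*

*Proof* Let $u$ be the envelope, and put

$$e(x)=\min_\xi\big\{u(\xi)+\tfrac M2\|\xi-x\|^2\big\},\qquad\rho=\tfrac14\sqrt{e/M}.$$

The minimum is attained because $u$ is continuous and nonnegative. For fixed $\xi$, the square root of the expression in braces is Lipschitz in $x$ with constant $\sqrt{M/2}$. Hence $\rho$ is Lipschitz with constant less than $1/2$.

Take $\Omega$, $x_j$ and $\chi_j$ from Lemma 1.4(ii). Let $\phi_j$ be given by Lemma 1.7 at $x_j$, and define

$$\nu=\sum_j\chi_j\phi_j .$$

Each term is nonnegative. If $x\in\Omega$, then $\nu(x)$ is a convex combination of values $\phi_j(x)$, so it is the value at $x$ of a member of $\mathcal F$. If $x\notin\Omega$, then $e(x)=0$, and Lemma 1.7 gives $\phi\in\mathcal F$ with $\phi(x)=0=\nu(x)$.

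On $B(x_j,\rho(x_j))$ we have

$$0\le\phi_j\le64M\rho(x_j)^2,\qquad\|\nabla\phi_j\|\le16M\rho(x_j),\qquad\rho(x_j)\le2\rho .$$

By the product rule, $\nabla(\chi_j\phi_j)$ is Lipschitz on $\mathbb R^n$ with a constant $\beta$ independent of $j$. At most $2N$ terms contribute at any two given points, so $V=\sum_j\nabla(\chi_j\phi_j)$ is Lipschitz with constant $2N\beta$.

On $\Omega$ we have $V=\nabla\nu$. At a point outside $\Omega$ we have $V=0$, and the bound $0\le\nu\le256M\rho^2$ shows that $\nu$ is differentiable there with zero gradient. Thus $\nabla\nu=V$ everywhere. □

## 2 Necessary conditions

This section establishes the entries of Table 1 as necessary conditions. We begin with those that follow directly from known arguments. Throughout, $\alpha$ denotes a constant of growth at $0$ in the coordinates being used.

**Proposition 2.1** *Let $k\ge2$ and $0\in\mathrm{Strl}(k,f,G)$.*

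(i) *If MFCQ holds and $k=2$, then $(L_2)$ holds with constant multipliers.*

(ii) *If MFCQ holds, there is a bounded multiplier function that is exact of order $k$.*

(iii) *If LICQ holds, there is a Lipschitz multiplier function that is exact of order $k$.*

*Proof* (i) Under MFCQ, each critical direction at a local minimizer has a Lagrange multiplier for which the Hessian of the Lagrangian is nonnegative in that direction (Ben-Tal 1980). Applied to $f-\alpha\|\cdot\|^2$, this gives $\underline d^2L_\mu(0,v)=\frac12\nabla^2L_\mu(0)(v,v)\ge\alpha\|v\|^2$.

(ii) Apply Lemma 1.5 with $D=K$ and $\psi=f-\alpha\|\cdot\|^k$, and let $\mu(x)$ be a maximizer.

(iii) Choose coordinates $x=(z,y)$ with $y=g(x)$. The feasible set is then locally the cone $D=\mathbb R^{n-m-l}\times(-K)$, and $D^-=\{0\}\times K^+$. Lemma 1.6 with $F=f$ gives $\omega=(0,\mu)$, where $\mu$ is a Lipschitz multiplier function and

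$$L_\mu(x)\ge\alpha\|\pi(x)\|^k+\tfrac M2\|x-\pi(x)\|^2 .$$

One of the two norms on the right is at least $\|x\|/2$, so $\mu$ is exact of order $k$. □

Under SMFCQ the regularity depends on the order.

**Theorem 2.2** *Let $k\ge2$ and assume SMFCQ. If $0\in\mathrm{Strl}(k,f,G)$, there is a multiplier function of class $C^{0,2/k}$ that is exact of order $k$.*

*Proof* The function $\psi=L_{\bar\mu}-\alpha\|\cdot\|^k$ is nonnegative on $g^{-1}(-K_0)$ near $0$, since $L_{\bar\mu}=f$ on that set. As $\nabla L_{\bar\mu}(0)=0$, its Lipschitz constant on $\bar B(0,4r)$ is $O(r)$. By Lemma 1.5 there is $\beta>0$ such that, for all small $r$, the envelope $u_r$ of

$$\mathcal F_r=\{L_{\bar\mu+\eta}:\eta\in K_0^+,\ \|\eta\|\le\beta r\}$$

satisfies $u_r\ge\alpha\|\cdot\|^k$ on $\bar B(0,2r)$. There is also $\beta'>0$, independent of $r$, with $u_r(x)\le\beta'r^2$ for $\|x\|=r$. Fix $M\ge8\beta'$ so large that $\mathcal F_r$ is an $M$-family on a fixed ball about $0$ for all small $r$.

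Let $\|x\|=r$ be small and positive. Let $\xi$ minimize $u_r+\frac M2\|\cdot-x\|^2$ on $\bar B(0,2r)$, with value $e$. From $e\le\beta'r^2$ we get $\|\xi-x\|\le r/2$. Thus $\xi$ is an interior point and $e\ge\alpha(r/2)^k$. Lemma 1.7 gives a vector $\eta_x\in K_0^+$ with $\|\eta_x\|\le\beta\|x\|$ and

$$L_{\bar\mu+\eta_x}\ge\frac{\alpha\|x\|^k}{5\cdot2^k}\quad\text{on }B\big(x,\gamma\|x\|^{k/2}\big).\tag{3}$$

Here $\gamma>0$ is independent of $x$, and we may assume $\gamma\le1/k$.

Apply Lemma 1.4(ii) to $\rho(x)=\gamma\min\{\|x\|,1\}^{k/2}$. On the support of $\chi_j$ we have $\frac12\|x_j\|\le\|x\|\le\frac32\|x_j\|$. For $x$ near $0$ we can therefore define

$$\mu(x)=\bar\mu+\sum_j\chi_j(x)\eta_{x_j}.$$

This is a multiplier function. For $x\ne0$ we have $L_\mu(x)=\sum_j\chi_j(x)L_{\bar\mu+\eta_{x_j}}(x)$, so (3) shows that $\mu$ is exact of order $k$. Moreover, for some $c>0$,

$$\|\mu(x)-\bar\mu\|\le c\|x\|,\qquad\|\nabla\mu(x)\|\le c\|x\|^{1-k/2}\quad(x\ne0).\tag{4}$$

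Let $\|x'\|\le\|x\|=r$, with $r>0$ small, and put $\delta=\|x-x'\|$. If $\delta\ge\frac12r^{k/2}$, the first bound in (4) gives $\|\mu(x)-\mu(x')\|\le2cr\le4c\delta^{2/k}$. Otherwise the segment $[x,x']$ avoids $B(0,r/2)$, and the second bound gives

$$\|\mu(x)-\mu(x')\|\le c(r/2)^{1-k/2}\delta\le c\,2^{k/2-1}\delta^{2/k}.\qquad\square$$

For $k=3$, letting the multiplier depend on the direction raises the exponent from $2/3$ to $1$.

**Theorem 2.3** *Assume SMFCQ. If $0\in\mathrm{Strl}(3,f,G)$, then $(L_3)$ holds with Lipschitz multiplier functions.*

*Proof* Write the Taylor expansions

$$L_{\bar\mu}(x)=\ell_2(x)+\ell_3(x)+O(\|x\|^4),\qquad g(x)=Ax+q(x)+O(\|x\|^3),$$

where $\ell_2$ and $q$ are homogeneous of degree two and $\ell_3$ of degree three. Put $G_0=g^{-1}(-K_0)$. For $v\in C$, Lemma 1.4(i) gives points $tv+O(t^2)$ of $G_0$ as $t\to0^+$. Hence $\ell_2\ge0$ on $C$.

Fix $v\in C\setminus\{0\}$. If $\ell_2(v)>0$, the constant $\bar\mu$ has the required property. Suppose that $\ell_2(v)=0$, so that $v$ minimizes $\ell_2$ on $C$.

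Apply Lemma 1.6 to $\ell_2$ and $C$. The map $\omega$ is Lipschitz and positively homogeneous, and it takes values in $C^-=A^TK_0^+$. It satisfies

$$\ell_2(x)+\langle\omega(x),x\rangle\ge0\quad\forall x.\tag{5}$$

Since $\pi(v)=v$, we also have $\omega(v)=-\nabla\ell_2(v)$.

Consider the dual linear programs

$$\min\{\langle\nabla\ell_2(v),w\rangle:Aw+q(v)\in-K_0\},\qquad\max\{\langle\eta,q(v)\rangle:\eta\in K_0^+,\ A^T\eta=\omega(v)\}.$$

The first is feasible by SMFCQ, and the second because $\omega(v)\in C^-$. They therefore have solutions $w$ and $\eta^*$ with equal values. By Lemma 1.4(i) there are points $x(t)=tv+t^2w+O(t^3)$ in $G_0$. Hence

$$\alpha\|x(t)\|^3\le L_{\bar\mu}(x(t))=t^3\big(\langle\nabla\ell_2(v),w\rangle+\ell_3(v)\big)+O(t^4),$$

and so

$$\ell_3(v)+\langle\eta^*,q(v)\rangle>0.\tag{6}$$

Subdivide the polyhedral cone $C^-$ into a finite fan of simplicial cones. If $\omega(v)\ne0$, do this so that $\omega(v)$ generates one of the rays. For the generator of each ray choose a preimage under $A^T$ in $K_0^+$, taking $\eta^*$ for $\omega(v)$. Extending linearly on each cone gives a Lipschitz, positively homogeneous map $S:C^-\to K_0^+$ with

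$$A^TS(b)=b\quad\forall b\in C^-,\qquad S(\omega(v))=\eta^*.$$

The last equality also holds when $\omega(v)=0$, because SMFCQ then forces $\eta^*=0$.

Now $\mu=\bar\mu+S\circ\omega$ is a Lipschitz multiplier function. By (5),

$$L_\mu(x)\ge\ell_3(x)+\langle S(\omega(x)),q(x)\rangle+O(\|x\|^4),$$

and (6) gives $\underline d^3L_\mu(0,v)>0$. □

We turn to the S-lemma. This theorem does not use the standing assumptions on problem (1), and it places no condition on the zero set of $f$.

**Theorem 2.4** *Let $U\subset\mathbb R^n$ be open, and let $f,g:U\to\mathbb R$ be of class $C^{3,1}$, with $\nabla g\ne0$ wherever $g=0$. Then $f\ge0$ on $\{g\le0\}$ if and only if there is a $C^{1,1}$ function $\mu:U\to[0,\infty)$ such that $f+\mu g\ge0$ on $U$.*

*Proof* Only the existence of $\mu$ needs proof. The two inequalities required of $\mu$ are preserved by partitions of unity, so it suffices to work near each point of $U$. Where $g<0$ we take $\mu=0$, and where $g>0$ we take a large constant.

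Near a zero of $g$, choose $C^{3,1}$ coordinates $(z,y)$ with $y=-g$. Multiply $f$ by a nonnegative cutoff function equal to one near the point. We may then assume that $f$ is a compactly supported $C^{3,1}$ function on $\mathbb R^n$ with $f\ge0$ for $y\ge0$. We seek $\mu\ge0$ with $f-y\mu\ge0$.

By Lemma 1.4(iii), $f(z,0)=\|h(z)\|^2$ for a compactly supported $C^{1,1}$ map $h$ into a Euclidean space. Thus

$$f(z,y)=\|h(z)\|^2+y\,b(z,y),\qquad b(z,y)=\int_0^1\partial_yf(z,sy)\,ds .$$

The first and second derivatives of $b$ are bounded. Choose $R>0$ with $|\partial_yb|\le R^2$, and consider the functions

$$\phi_{a,\sigma}(z,y)=b(z,y)+2\langle a,h(z)\rangle-\sigma y,\qquad\|a\|^2\le\sigma\le R^2 .$$

They depend affinely on $(a,\sigma)$, which ranges over a compact convex set. Hence they form an $M$-family on $\mathbb R^n$ for some $M$. Each of them satisfies

$$f-y\phi_{a,\sigma}=\|h-ya\|^2+(\sigma-\|a\|^2)y^2\ge0.\tag{7}$$

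We claim that the envelope is nonnegative. Fix $(z,y)$ and put $\tau=\|h(z)\|/R$.

If $y>\tau$, take $a=h(z)/y$ and $\sigma=\|a\|^2$. Then $\phi_{a,\sigma}(z,y)=f(z,y)/y\ge0$.

If $y\le\tau$, take $\sigma=R^2$ and $\|a\|\le R$ with $\langle a,h(z)\rangle=R\|h(z)\|$. Then $\phi_{a,\sigma}(z,\cdot)$ is nonincreasing, so

$$\phi_{a,\sigma}(z,y)\ge\phi_{a,\sigma}(z,\tau)=b(z,\tau)+R\|h(z)\|.$$

For $\tau>0$ the right side equals $f(z,\tau)/\tau\ge0$. For $\tau=0$ it equals $\partial_yf(z,0)$, which is nonnegative because $f(z,0)=0$ and $f\ge0$ on the upper half-space. This proves the claim.

Let $\mu$ be the nonnegative $C^{1,1}$ function given by Lemma 1.8. At each point it agrees with some $\phi_{a,\sigma}$, so (7) yields $f-y\mu\ge0$. □

**Theorem 2.5** *Let $k\ge2$, assume LICQ, and let $0\in\mathrm{Strl}(k,f,G)$.*

(i) *If $m_0=0$, there is a polynomial multiplier function that is exact of order $k$.*

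(ii) *If $m_0=1$ and $k\ge4$, there is a $C^{1,1}$ multiplier function that is exact of order $k$.*

(iii) *If $m_0=1$ and $k\le5$, then $(L_k)$ holds with polynomial multiplier functions.*

*Proof* In (i) and (iii) it suffices to find $C^\infty$ multiplier functions. Indeed, given such a $\mu$, take its Taylor polynomial of degree $2k$ and add $\|x\|^{2k}$ to each component. The result has values in $K^+$ near $0$, and the Lagrangian changes by $O(\|x\|^{2k+1})$. We may therefore change coordinates freely.

Let $J$ consist of all indices, including those of the equalities, except the degenerate index $i$. Choose coordinates $(z,y,w)$ with $y=-g_i$ and $w=-g_J$. When $m_0=0$, the index $i$ and the variable $y$ are absent. Put $F(z,y)=f(z,y,0)$. Then $\nabla F(0)=0$, $\nabla_wf(0)=\bar\mu_J$, and near $0$

$$F(z,y)\ge\alpha\|(z,y)\|^k\quad\text{for }y\ge0 .$$

Choose $\beta$ such that $f\ge F+\langle\nabla_wf(z,y,0),w\rangle-\beta\|w\|^2$ near $0$. Given a function $\nu(z,y)\ge0$, define

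$$\mu_i=\nu(z,y),\qquad\mu_J=\nabla_wf(z,y,0)-(\beta+1)w .$$

The inequality components of $\bar\mu_J$ are positive, so $\mu$ is a multiplier function. It satisfies

$$L_\mu\ge F-y\nu+\|w\|^2.\tag{8}$$

(i) Here the term $y\nu$ is absent, and (8) shows that $\mu$ is exact of order $k$.

(ii) For $k\ge4$, the function $F-\alpha\|(z,y)\|^k$ is of class $C^{3,1}$. Theorem 2.4 gives a $C^{1,1}$ function $\nu\ge0$ with $F-y\nu\ge\alpha\|(z,y)\|^k$ near $0$. The conclusion follows from (8).

(iii) A critical direction has $v_w=0$ and $v_y\ge0$. By (8), for each $v=(v_z,v_y)\ne0$ with $v_y\ge0$ we need a smooth $\nu\ge0$ such that $\underline d^k(F-y\nu)(0,v)>0$.

The matrix $\nabla^2_{zz}F(0)$ is positive semidefinite. By the Morse lemma with parameters, a change of coordinates preserving $y$ gives $z=(\zeta,\xi)$ and

$$F=\|\zeta\|^2+H(\xi,y),\qquad\nabla H(0)=0,\qquad\nabla^2_{\xi\xi}H(0)=0 .$$

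The quadratic part of $H$ is nonnegative on a half-space, hence everywhere. It therefore equals $ay^2$ with $a\ge0$. The nonnegative function $H(\cdot,0)$ has no quadratic part, so it has no cubic part either. Thus

$$H(\xi,y)=c(\xi)+O(\|\xi\|^5)+ay^2+y\big(q(\xi,y)+O(\|(\xi,y)\|^3)\big),\tag{9}$$

where $c$ is a quartic form and $q$ is a quadratic form.

If $v_y>0$, then $\nu=0$ works because all nearby directions are feasible. If $v_\zeta\ne0$, then $\nu=0$ works because $\underline d^2F(0,v)>0$. It remains to treat $v=(0,v_\xi,0)$ with $v_\xi\ne0$. Put $c_0=c(v_\xi)$ and $q_0=q(v_\xi,0)$.

For $s\ge0$, the curve $t\mapsto(tv_\xi,st^2)$ is feasible for both signs of $t$, and

$$H(tv_\xi,st^2)=(as^2+q_0s+c_0)t^4+O(|t|^5).$$

In particular this case occurs only for $k\ge4$. If the coefficient of $t^4$ vanished, nonnegativity would make that of $t^5$ vanish too. This contradicts growth of order $k\le5$. Hence

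$$as^2+q_0s+c_0>0\quad\forall s\ge0.\tag{10}$$

We now evaluate $H-y\nu$ at $(\xi,y)=tu$, where $t\to0^+$ and $u\to(v_\xi,0)$. Note that $y=o(t)$.

Suppose that $a=0$. The cubic part $yq$ of $H$ is then nonnegative for $y\ge0$. So $q$ is nonnegative on a half-space, hence everywhere. With $\nu=q$, formula (9) gives $H-y\nu=(c_0+o(1))t^4$, and $c_0>0$ by (10).

Suppose that $a>0$, and take $\nu=q_0^+\|\xi\|^2/\|v_\xi\|^2$. Then

$$H-y\nu=(c_0+o(1))t^4+ay^2-(q_0^-+o(1))t^2y\ge\Big(c_0-\frac{(q_0^-)^2}{4a}+o(1)\Big)t^4 .$$

The constant $c_0-(q_0^-)^2/(4a)$ is positive, by (10) with $s=q_0^-/(2a)$.

In both cases $\underline d^4(F-y\nu)(0,v)>0$, which proves (iii). □

**Remark 2.6** (1) Theorem 2.4 is also a duality theorem. For $f$ and $g$ with the stated regularity, whenever the left side is finite,

$$\inf\{f(x):x\in U,\ g(x)\le0\}=\max_{\mu\in C^{1,1}(U),\ \mu\ge0}\ \inf_{x\in U}\big(f(x)+\mu(x)g(x)\big).$$

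No convexity is needed. Example 3.7 shows that the maximum need not be attained by a $C^2$ function, even for polynomial data.

(2) The bound $k\le5$ in Theorem 2.5(iii) is used only to obtain (10).

## 3 Sufficient conditions and sharpness

Sufficiency needs neither a constraint qualification nor regularity of the multiplier. The argument is that of Jiménez and Novo (2008, Theorem 3.5).

**Proposition 3.1** *If $(L_k)$ holds in some class of multiplier functions, then $0\in\mathrm{Strl}(k,f,G)$.*

*Proof* Otherwise there are points $x_j\in G\setminus\{0\}$ with $x_j\to0$ and $f(x_j)\le\|x_j\|^k/j$. Along a subsequence, $x_j/\|x_j\|\to v\in C\setminus\{0\}$. Every multiplier function satisfies $L_\mu(x_j)\le f(x_j)$ for large $j$. Hence $\underline d^kL_\mu(0,v)\le0$, contrary to $(L_k)$. □

**Theorem 3.2** *Fix $k\ge2$ and a row of Table 1, and let $\mathcal R$ be the corresponding class. In the last three rows the existence of a Lagrange multiplier is understood.*

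(i) *For every problem (1) satisfying the qualification of that row, $0\in\mathrm{Strl}(k,f,G)$ if and only if $(L_k)$ holds in $\mathcal R$.*

(ii) *Statement (i) becomes false, even for polynomial $f$ and $g$, under each of the following replacements:*

- *"bounded" by "continuous at $0$";*
- *"$C^{0,2/k}$" by "$C^{0,\gamma}$ for some $\gamma>2/k$";*
- *"Lipschitz" by "differentiable at $0$";*
- *"$C^{1,1}$" by "having a second order Taylor expansion at $0$".*

*Proof* Part (i) follows from Propositions 2.1 and 3.1 and Theorems 2.2, 2.3 and 2.5. The four assertions in (ii) are proved, in order, in Examples 3.4–3.7. □

All four examples use the following observation.

**Lemma 3.3** *Let $v\in C\setminus\{0\}$, and let $\mu$ be a multiplier function with $\underline d^kL_\mu(0,v)>0$. Then there is $\delta>0$ such that*

$$L_\mu(tu)\ge0\quad\forall t\in(0,\delta),\ \forall u\in B(v,\delta).\tag{11}$$

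*If $\mu$ is continuous at $0$, then $\mu(0)$ is a Lagrange multiplier.*

*Proof* Inequality (11) follows from Definition 1.1. If $\mu$ is continuous at $0$, then $L_\mu$ is differentiable there, with gradient $\nabla f(0)+A^T\mu(0)$. This linear form is nonnegative near $v$ by (11), and nonpositive at $v$ because $v\in C$. Hence it is zero. □

In each example we exhibit a critical direction $v$ and let $\mu$ be any multiplier function with $\underline d^kL_\mu(0,v)>0$. All constraints are inequalities. For $z\in\mathbb R^3$ we write

$$p(z)=(z_2z_3,\ z_1z_3,\ z_1z_2).$$

The product of the three components is a square, so at least one of them is nonnegative.

**Example 3.4** (MFCQ, $k\ge3$) Let $x=(s,z,y)\in\mathbb R\times\mathbb R^3\times\mathbb R$, and put

$$f=y+s^3,\qquad g_i=p_i(z)+\tfrac1{10}\|z\|^2-y\quad(i=1,2,3),\qquad g_4=-s .$$

All constraints decrease to first order along $(1,0,1)$, so MFCQ holds. Feasible points satisfy $s\ge0$ and $y\ge\|z\|^2/10$. Hence $0$ is a strict local minimizer of order $3$, and so of order $k$. The direction $v=(1,0,0)$ is critical.

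Suppose that $\mu$ is continuous at $0$. By Lemma 3.3, $\mu_1(0)+\mu_2(0)+\mu_3(0)=1$. By symmetry we may assume $\mu_3(0)\ge1/3$. For $u=(1,(\varepsilon,-\varepsilon,0),0)$ with small $\varepsilon>0$ we obtain

$$\limsup_{t\to0^+}L_\mu(tu)/t^2\le\big(\tfrac15-\tfrac13\big)\varepsilon^2<0,$$

contrary to (11).

**Example 3.5** (SMFCQ, $k\ge4$) Let $x=(s,\theta,z,y)\in\mathbb R^4$, and put

$$f=2sy+2y^2-z^2+\tfrac14(s^k+\theta^k),$$

$$g=(\theta z-y,\ -\theta z-y,\ z-s\theta-y,\ -z-s\theta-y,\ -s,\ -\theta).$$

We have $\nabla f(0)=0$, and all constraints decrease to first order along $(1,1,0,1)$. Thus SMFCQ holds with $\bar\mu=0$.

Feasible points satisfy $s,\theta\ge0$, $\theta|z|\le y$ and $|z|\le y+s\theta$. For $\theta\le1$ it follows that

$$z^2\le|z|y+s\theta|z|\le(y+s\theta)y+sy\le y^2+2sy .$$

Therefore $f\ge y^2+\frac14(s^k+\theta^k)$. Together with $|z|\le y+s\theta$, this gives $0\in\mathrm{Strl}(k,f,G)$.

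Consider the points

$$x_\pm(t)=\big(t,\ t^{k/2-1},\ \pm t^{k/2},\ 0\big),\qquad0<t<1 .$$

As $t\to0^+$, both quotients $x_\pm(t)/t$ tend to the same critical direction $v$. It is $(1,1,0,0)$ for $k=4$ and $(1,0,0,0)$ for $k\ge5$. At $x_\pm(t)$ we have

$$f\le-\tfrac12t^k,\qquad g_1=-g_2=\pm t^{k-1},\qquad g_3,\dots,g_6\le0 .$$

For small $t$, inequality (11) therefore forces $\pm(\mu_1-\mu_2)(x_\pm(t))\ge t/2$. So $\mu_1-\mu_2$ changes by at least $t$ between two points at distance $2t^{k/2}$. This excludes every Hölder exponent larger than $2/k$.

**Example 3.6** (LICQ, $m_0\ge2$, $k\ge3$) Let $n\ge2$, $g(x)=-x$ and

$$f=x_1x_2+x_1^3+\dots+x_n^3 .$$

Then LICQ holds, $\bar\mu=0$, $m_0=n$, and $0$ is a strict local minimizer of order $3$. Take $v=(1,0,\dots,0)$.

Suppose that $\mu$ is differentiable at $0$. Lemma 3.3 gives $\mu(0)=0$, and nonnegativity then gives $\mu(x)=o(\|x\|)$. Hence

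$$L_\mu(t,-\varepsilon t,0,\dots,0)=-\varepsilon t^2+o(t^2),$$

contrary to (11) for small $\varepsilon>0$. Since SMFCQ also holds, this example covers the Lipschitz entry in the second row of Table 1 as well.

The last example passes from a Taylor expansion to an impossible polynomial inequality. Bony et al. (2006) use this device to show that the squares in Lemma 1.4(iii) cannot always be squares of $C^2$ functions.

**Example 3.7** (LICQ, $m_0=1$, $k\ge6$) Let $x=(s,z,y)\in\mathbb R\times\mathbb R^3\times\mathbb R$ and $\sigma=p_1+p_2+p_3$. Put $g=-y$ and

$$f=y^2+2y\,\sigma(z)+2\|p(z)\|^2+\|x\|^6 .$$

Then LICQ holds and $\nabla f(0)=0$, so $m_0=1$. At most two components of $p$ are negative, so $\sigma\ge-\sqrt2\|p\|$. For $y\ge0$ this gives

$$f\ge\big(y-\sqrt2\|p(z)\|\big)^2+\|x\|^6 .$$

Thus $0$ is a strict local minimizer of order $6$. Take $v=(1,0,0)$.

Suppose that $\mu$ has a second order Taylor expansion at $0$. Lemma 3.3 gives $\mu(0)=0$. As $\mu\ge0$, we have $\mu(x)=Q(x)+o(\|x\|^2)$ with a positive semidefinite quadratic form $Q$.

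Fix $\|z\|<\delta$ and $\lambda\in\mathbb R$. Apply (11) at $x=(t,tz,\lambda t^2)$, divide by $t^4$ and let $t\to0^+$. We obtain

$$\lambda^2+\big(2\sigma(z)-Q(1,z,0)\big)\lambda+2\|p(z)\|^2\ge0.\tag{12}$$

If $z$ lies on a coordinate axis, then $p(z)=0$, and (12) for all $\lambda$ forces $Q(1,z,0)=0$. The zero set of $Q$ is a linear subspace, so it contains the whole hyperplane $y=0$.

Now take $z=(\varepsilon,\varepsilon,\varepsilon)$ and $\lambda=-3\varepsilon^2$, with small $\varepsilon>0$. The left side of (12) equals $(9-18+6)\varepsilon^4<0$, a contradiction.

## Conclusions

For smooth nonlinear programs satisfying MFCQ, the higher order Lagrangian test characterizes strict local minimizers once the multiplier may vary with the point. The usual constraint qualifications then correspond to different degrees of regularity of the multiplier. Under SMFCQ the order of the minimizer appears in the sharp Hölder exponent $2/k$, for $k\ge4$. Under LICQ with one degenerate constraint, polynomial multipliers suffice up to order five, and $C^{1,1}$ is the limit from order six on.

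The sharpness statements concern multiplier functions with values in $K^+$ on a full neighborhood of the minimizer. We have not determined the best regularity when this sign condition is imposed only at feasible points, nor the analogue of Table 1 for nonpolyhedral cones.
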